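# Entropy-Optimal Random Variate Generation by Counting Carries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad and Lee (PLDI 2025) give an algorithm that draws a bit stream from any binary-coded probability distribution, given the exact binary digits of its probabilities. Their main theorem says that every prefix of the stream has the correct distribution and uses the fewest fair random bits possible in expectation. Its proof classifies the digit patterns that can occur in a sum of two reals and follows the algorithm through each pattern.

This article gives a shorter proof for the same algorithm under the same hypotheses. We show that the number of input strings on which a recursive call is still undecided after $\ell$ bits equals the carry into position $\ell$ of a binary addition. The induction step is then the equation of a one-bit adder. We also derive the finite-precision form of the theorem, for any monotone cumulative distribution function on a finite binary number format with floating-point probabilities, including its word-size guarantee. All proofs are self-contained.

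## 1 Introduction

A random variate generator converts fair random bits into a sample from a target distribution. Knuth and Yao [5] characterized the generators that read the fewest bits on average. Their decision trees have one leaf labeled $b$ at depth $\ell$ if the $\ell$th binary digit of the probability of $b$ is 1, and none otherwise. Such a tree is too large to build when the outcomes are, say, all 64-bit floats.

Saad and Lee [6] showed how to walk down an optimal tree without building it. Their algorithm produces the output one bit at a time. It remembers only the output so far and the number of random bits read. Their main theorem [6, Theorem 4.6] states that this algorithm is exact and optimal for every output length simultaneously. Its finite-precision form [6, Theorem 5.17] underlies their software library.

*Key Challenges.* To extend a prefix $b$, the algorithm must turn the leaves for the digits of $p(b)$ into leaves for the digits of $p(b0)$ and $p(b1)$. Carries make this difficult, since one digit of the sum can account for arbitrarily many digits of the summands. The proof in [6, §4 and Appendix C], the only one we know, follows each leaf separately. It uses

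- (a) two classification theorems with three digit patterns each, one for the last 1 of $p(b)$ and one for the stretch between consecutive 1s;
- (b) auxiliary propositions on trailing zeros and on the number of loop iterations;
- (c) an induction over these patterns, and a further argument that no digit is missed.

*This Work.* We count all executions at a given depth together. The only information that passes from one depth to the next is the number of undecided executions, and this number is the carry. Items (a)–(c) are replaced by one nested induction with a two-case check.

*Contributions.* The algorithms and their guarantees are due to Saad and Lee. This article contributes the following proofs.

**(C1) Exactness and optimality for binary-coded distributions (§4).** We prove the carry invariant (Theorem 4.2), from which the main theorem follows at once (Theorem 4.3). The probabilities may be arbitrary reals in $[0,1]$. The whole argument is in Appendix A.

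**(C2) Exactness and optimality in finite precision (§5).** We transfer the result to monotone floating-point CDFs (Theorem 5.3). One integer identity verifies the digit-extraction routine (Theorem 5.2). We also recover the bound on the expected number of random bits, for formats with at least two exponent bits (Corollary 5.4).

We do not treat the survival-function extension in [6, §6].

## 2 Overview

Suppose a prefix $b$ has probability $z=x+y$, where $x=p(b0)$ and $y=p(b1)$. Write $x_\ell,y_\ell,z_\ell$ for the binary digits and $c_\ell$ for the carry into position $\ell$. Each column of the addition satisfies

$$z_\ell+2c_{\ell-1}=x_\ell+y_\ell+c_\ell .$$

Read from the most significant digit down, this equation balances the nodes at depth $\ell$ of a tree. On the left, $z_\ell$ nodes have just produced $b$, and $2c_{\ell-1}$ nodes are children of an undecided node. On the right, $x_\ell$ nodes become $b0$, $y_\ell$ become $b1$, and $c_\ell$ remain undecided. The proof checks that the algorithm distributes the nodes in this way.

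**Example 2.1.** Take $x=(0.0111)_2$, $y=(0.0110)_2$, and $z=(0.1101)_2$.

| Depth $\ell$ | New nodes $z_\ell$ | Children $2c_{\ell-1}$ | Become $b0$ | Become $b1$ | Undecided $c_\ell$ |
|---|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 0 | 1 |
| 2 | 1 | 2 | 1 | 1 | 1 |
| 3 | 0 | 2 | 1 | 1 | 0 |
| 4 | 1 | 0 | 1 | 0 | 0 |

At depth 2, both children are decided and the new node waits. At depth 4, the new node is decided without a further random bit.

## 3 Preliminaries

For $z\in[0,1]$ and $\ell\ge0$, the $\ell$th *binary digit* of $z$ is

$$[z]_\ell:=\lfloor2^\ell z\rfloor-2\lfloor2^{\ell-1}z\rfloor\in\{0,1\}. \tag{3.1}$$

This is the expansion that does not end in infinitely many 1s, as in [6]. Telescoping gives

$$\sum_{j=0}^{\ell}2^{-j}[z]_j=2^{-\ell}\lfloor2^\ell z\rfloor . \tag{3.2}$$

**Definition 3.1.** A *generator* for a distribution $q$ on a finite set is a deterministic procedure that reads independent fair bits one at a time, stops almost surely, and returns a sample from $q$. Its *entropy cost* $C$ is the number of bits read. It is *entropy-optimal* if no generator for $q$ has smaller expected cost.

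We need only the easy direction of the Knuth–Yao characterization, which we reprove in Appendix A.

**Proposition 3.2 (Knuth and Yao [5]).** *Let $q$ be a distribution on a finite set. Suppose that, for every outcome $b$ and every $\ell\ge0$, exactly $[q(b)]_\ell$ strings $u\in\{0,1\}^\ell$ make a given procedure return $b$ after reading precisely $u$. Then the procedure is an entropy-optimal generator for $q$.*

## 4 Exact Generators for Binary-Coded Probability Distributions

### 4.1 Entropy-Optimal Generation

**Definition 4.1.** A *binary-coded probability distribution* is a map $p:\{0,1\}^*\to[0,1]$ with $p(\varepsilon)=1$ and $p(b)=p(b0)+p(b1)$ for every string $b$. Its restriction $p_n$ to $\{0,1\}^n$ is a probability distribution.

Algorithm 1 is [6, Algorithm 1], with the two symmetric tests in its loop written as one. The variable $\ell$ always equals the number of random bits read.

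```
Algorithm 1   GenOpt(p, b = ε, ℓ = 0)
1  if [p(b0)]_ℓ = 1 and [p(b1)]_ℓ = 0:  return GenOpt(p, b0, ℓ)
2  if [p(b0)]_ℓ = 0 and [p(b1)]_ℓ = 1:  return GenOpt(p, b1, ℓ)
3  loop:
4      r ← RandBit();  ℓ ← ℓ + 1
5      if [p(br)]_ℓ = 1:  return GenOpt(p, br, ℓ)
```

### 4.2 The Carry Invariant

Consider the execution whose first $\ell$ random bits form the string $u\in\{0,1\}^\ell$.

- We say that $u$ *enters* $b$ if this execution makes the call $\mathrm{GenOpt}(p,b,\ell)$. Let $N_\ell(b)$ be the number of such strings.
- We say that $u$ *waits at* $b$ if this execution requests its $(\ell+1)$st bit on line 4 of the call for $b$. Let $W_\ell(b)$ be the number of such strings.

**Theorem 4.2.** *For every binary-coded probability distribution $p$, every string $b$, and every $\ell\ge0$,*

$$N_\ell(b)=[p(b)]_\ell,\qquad W_\ell(b)=\lfloor2^\ell p(b)\rfloor-\lfloor2^\ell p(b0)\rfloor-\lfloor2^\ell p(b1)\rfloor .$$

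The first equality is the hypothesis of Proposition 3.2. The second says that the waiting strings are counted by the carry, and it is what makes the induction go through. We obtain the main theorem.

**Theorem 4.3 ([6, Theorem 4.6]).** *For every binary-coded probability distribution $p$ and every $n\ge0$, Algorithm 1, stopped at its call with $|b|=n$ and returning $b$, is an entropy-optimal generator for $p_n$.*

## 5 Exact Generators for Numerical Cumulative Distribution Functions

### 5.1 Finite-Precision Cumulative Distribution Functions

The only feature of an $n$-bit output format that we use is a bijection $\phi:\{0,1\}^n\to\{0,1\}^n$ that lists its strings in order, from $\phi(0^n)$ to $\phi(1^n)$. Integer, fixed-point, floating-point, and posit formats all have one.

Probabilities lie in the floating-point format $\mathbb F^E_m$, with $E\ge1$ exponent bits and $m\ge1$ fraction bits. A finite nonnegative float with exponent field $e$ and fraction field $t$ has value $f\,2^{\hat e-m}$, where

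$$\hat e:=e-(2^{E-1}-1)+\mathbf 1[e=0],\qquad f:=t+2^m\,\mathbf 1[e\ne0]<2^{m+1}. \tag{5.1}$$

**Definition 5.1.** A *finite-precision CDF* is a map $F:\{0,1\}^n\to\mathbb F^E_m\cap[0,1]$ such that $F\circ\phi$ is nondecreasing in dictionary order and $F(\phi(1^n))=1$.

### 5.2 Finite-Precision Generation Algorithms

Algorithms 2–4 are those of [6], in condensed notation.

```
Algorithm 2   Opt(F, b = ε, ℓ = 0, f0 = 0, f1 = 1)
 1  if |b| = n:  return φ(b)
 2  f2 ← F(φ(b 0 1^(n−|b|−1)))
 3  if f2 = f1:  return Opt(F, b0, ℓ, f0, f2)
 4  if f2 = f0:  return Opt(F, b1, ℓ, f2, f1)
 5  β0 ← Preproc(f2, f0);  β1 ← Preproc(f1, f2)
 6  if ℓ > 0:
 7      a0 ← ExtractBit(β0, ℓ);  a1 ← ExtractBit(β1, ℓ)
 8      if (a0, a1) = (1, 0):  return Opt(F, b0, ℓ, f0, f2)
 9      if (a0, a1) = (0, 1):  return Opt(F, b1, ℓ, f2, f1)
10  loop:
11      r ← RandBit();  ℓ ← ℓ + 1
12      a0 ← ExtractBit(β0, ℓ);  a1 ← ExtractBit(β1, ℓ)
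13      if r = 0 and a0 = 1:  return Opt(F, b0, ℓ, f0, f2)
14      if r = 1 and a1 = 1:  return Opt(F, b1, ℓ, f2, f1)

Algorithm 3   Preproc(x, x')
 1  decode x as (ê, f) and x' as (ê', f') by (5.1);  d ← ê − ê'
 2  n_1 ← −ê − 1 + 1[x = 1];     n_hi ← m + 1 − 1[x = 1]
 3  n_2 ← max{d − (m+1), 0};     n_lo ← min{d, m+1}
 4  f'_hi ← f' >> min{d, E+m};   f'_lo ← f' & ((1 << n_lo) − 1)
 5  b_1 ← 0;                     b_2 ← 1[f'_lo > 0]
 6  g_hi ← f − f'_hi − b_2;      g_lo ← (b_2 << n_lo) − f'_lo
 7  return β = (n_1, n_2, n_hi, n_lo, b_1, b_2, g_hi, g_lo)

Algorithm 4   ExtractBit(β, ℓ)
 1  if ℓ ≤ n_1:                      return b_1
 2  if ℓ ≤ n_1 + n_hi:               return bit ℓ − n_1 of g_hi
 3  if ℓ ≤ n_1 + n_hi + n_2:         return b_2
 4  if ℓ ≤ n_1 + n_hi + n_2 + n_lo:  return bit ℓ − (n_1 + n_hi + n_2) of g_lo
 5  return 0
```

Here $g_{\rm hi}$ and $g_{\rm lo}$ occupy fields of $n_{\rm hi}$ and $n_{\rm lo}$ bits, numbered from 1 at the left. Differences of floats below are exact real differences.

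**Theorem 5.2 (cf. [6, Theorem 5.16]).** *Let $x,x'\in\mathbb F^E_m\cap[0,1]$ with $0<x-x'<1$, and let $\beta=\mathrm{Preproc}(x,x')$. Then $\mathrm{ExtractBit}(\beta,\ell)=[x-x']_\ell$ for every $\ell\ge1$. Every integer computed by the two routines fits in a signed word of $1+E+m$ bits.*

With exact digits available, Algorithm 2 follows Algorithm 1 call for call. This yields the finite-precision form of the main theorem.

**Theorem 5.3 ([6, Theorem 5.17]).** *For every finite-precision CDF $F$, Algorithm 2 is an entropy-optimal generator for the distribution with CDF $F$. It never reads more than $\delta:=2^{E-1}+m-2$ random bits.*

In particular, the counter $\ell$ also fits in a word. The next bound, which is not needed for the theorems above, also appears in [6, §5].

**Corollary 5.4.** *If $E\ge2$, the expected entropy cost of Algorithm 2 is at most $m+2-2^{3-2^{E-1}}$.*

The condition $E\ge2$ is not stated in [6]. It cannot simply be dropped, since the bound equals $-1$ when $E=m=1$.

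## 6 Related Work

*Optimal Trees.* Proposition 3.2, the idea of refining optimal trees, and the cost function $\nu$ in Appendix B come from Knuth and Yao [5]; see also Devroye [1, Chapter XV]. It is classical that an optimal tree for $q$ has $\sum_b\operatorname{frac}(2^\ell q(b))$ internal nodes at depth $\ell$. The carry in Theorem 4.2 is the increase in this number when one outcome is split in two.

*Lazy Refinement.* The closest work is that of Saad and Lee [6]. Their Appendix C also aims at the first equality of Theorem 4.2, in probabilistic form, and uses carry bits to derive the digit patterns. Our departure is to treat the carry as a count of executions and put it in the induction hypothesis, so that no patterns are needed. Draper and Saad [2, Appendix A] adapt refinement to splits into many outcomes, with an algorithm that computes the number of live nodes at the current level. That quantity is closely related to $W_\ell$. In Algorithm 1 it is never computed, and Theorem 4.2 shows that the local digit tests nevertheless keep it correct.

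*Space and Entropy.* Recent work studies online samplers that give up exact optimality to save memory, together with lower bounds for this trade-off [2, 3, 4]. Those questions are separate from the theorem proved here.

## 7 Conclusion

Each recursive call of the Saad–Lee generator carries out a binary addition in reverse, with its undecided executions serving as the carries. Once this invariant is stated, exactness, almost-sure termination, and entropy optimality follow from the one-bit adder equation.

## A Deferred Results in §3 and §4

**Proof of Proposition 3.2.** Let $B$ be the output and $C$ the cost. By (3.2),

$$\Pr(B=b,\ C\le\ell)=2^{-\ell}\lfloor2^\ell q(b)\rfloor . \tag{A.1}$$

Letting $\ell\to\infty$ shows that the procedure returns $b$ with probability $q(b)$, and hence stops almost surely. For any generator for $q$, the left side of (A.1) is a multiple of $2^{-\ell}$ that is at most $q(b)$, so it cannot exceed the right side. Summing over $b$, the given procedure minimizes $\Pr(C>\ell)$ for every $\ell$. It therefore minimizes $\mathbb E[C]=\sum_{\ell\ge0}\Pr(C>\ell)$. ∎

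**Proof of Theorem 4.2.** The initial call gives $N_\ell(\varepsilon)=\mathbf 1[\ell=0]=[p(\varepsilon)]_\ell$. We use induction on $|b|$. Fix $b$, let $x_\ell,y_\ell,z_\ell$ be the digits of $x:=p(b0)$, $y:=p(b1)$, $z:=p(b)$, and assume that $N_\ell(b)=z_\ell$ for all $\ell$. Put

$$c_\ell:=\lfloor2^\ell z\rfloor-\lfloor2^\ell x\rfloor-\lfloor2^\ell y\rfloor\qquad(\ell\ge-1).$$

Since $z=x+y\le1$, we have $c_\ell\in\{0,1\}$ and $c_{-1}=0$. Expanding $c_\ell-2c_{\ell-1}$ by (3.1) gives

$$z_\ell+2c_{\ell-1}=x_\ell+y_\ell+c_\ell\qquad(\ell\ge0). \tag{A.2}$$

We prove $N_\ell(b0)=x_\ell$, $N_\ell(b1)=y_\ell$, and $W_\ell(b)=c_\ell$ by induction on $\ell$, starting from $W_{-1}(b):=0=c_{-1}$.

The call for $b$ handles two disjoint kinds of strings of length $\ell$. The $z_\ell$ strings that enter $b$ are tested on lines 1–2. The $2c_{\ell-1}$ one-bit extensions of waiting strings are tested on line 5, and half of them end in 0. Lines 1 and 5 therefore give

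$$N_\ell(b0)=x_\ell\,\bigl(z_\ell(1-y_\ell)+c_{\ell-1}\bigr).$$

If $x_\ell=1$, the second factor is 1:

- If $y_\ell=1$, then (A.2) gives $z_\ell+2c_{\ell-1}\ge2$, so $c_{\ell-1}=1$.
- If $y_\ell=0$, then (A.2) gives $z_\ell+2c_{\ell-1}\in\{1,2\}$, so $z_\ell+c_{\ell-1}=1$.

Hence $N_\ell(b0)=x_\ell$, and by symmetry $N_\ell(b1)=y_\ell$. All the other strings handled by the call wait at $b$. By (A.2), their number is

$$W_\ell(b)=z_\ell+2c_{\ell-1}-x_\ell-y_\ell=c_\ell . \qquad ∎$$

**Proof of Theorem 4.3.** The stopped algorithm returns $b\in\{0,1\}^n$ after reading precisely $u$ if and only if $u$ enters $b$. By Theorem 4.2, there are $[p_n(b)]_\ell$ such strings of length $\ell$. Apply Proposition 3.2. ∎

## B Deferred Results in §5

**Proof of Theorem 5.2.** Since $x>x'\ge0$, we have $d\ge0$. Since $f'<2^{m+1}\le2^{E+m}$, capping the shifts on line 4 of Algorithm 3 does not change the results. Thus $f'=f'_{\rm hi}2^d+f'_{\rm lo}$ with $0\le f'_{\rm lo}<2^{n_{\rm lo}}$, and so $0\le g_{\rm lo}<2^{n_{\rm lo}}$. Also $n_1+n_{\rm hi}=m-\hat e$ and $n_2+n_{\rm lo}=d$. Substituting line 6 verifies the identity

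$$2^{\,n_1+n_{\rm hi}+d}\,(x-x')=f2^d-f'=g_{\rm hi}\,2^d+\Bigl(b_2\,(2^{n_2}-1)\,2^{n_{\rm lo}}+g_{\rm lo}\Bigr). \tag{B.1}$$

The term in large parentheses is the $d$-bit integer written as $n_2$ copies of $b_2$ followed by $g_{\rm lo}$. Hence $g_{\rm hi}=\lfloor2^{m-\hat e}(x-x')\rfloor\ge0$. Moreover $g_{\rm hi}<2^{n_{\rm hi}}$. For $x<1$ this holds because $g_{\rm hi}\le f<2^{m+1}$, and for $x=1$ because $\hat e\ge0$ and $x-x'<1$.

So (B.1) says that the digits of $x-x'$ are $g_{\rm hi}$, then $n_2$ copies of $b_2$, then $g_{\rm lo}$, starting at position $n_1+1$, with zeros elsewhere. Algorithm 4 reads off exactly these digits. The argument also covers $n_1<0$, which can occur when $E\le2$.

For the word size, we check that every value has magnitude below $2^{E+m}$.

- The significands, their parts, the mask, $f-f'_{\rm hi}$, $g_{\rm hi}$, and $g_{\rm lo}$ lie in $[0,2^{m+1})$.
- The power $2^{n_{\rm lo}}$ is at most $2^{m+1}$, and it equals 1 when $E=1$, since then $d=0$.
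- The exponent fields are below $2^E$, and $2-2^{E-1}\le\hat e'\le\hat e\le1$. Hence the remaining exponents, lengths, partial sums, and offsets have magnitude at most $2^{E-1}+m+1<2^{E+m}$. ∎

**Proof of Theorem 5.3.** Identify $n$-bit strings with integers, and put $G:=F\circ\phi$ and $G(-1):=0$. For $|b|\le n$, define

$$p(b):=G\bigl(b1^{n-|b|}\bigr)-G\bigl(b0^{n-|b|}-1\bigr).$$

Then $p\ge0$, $p(\varepsilon)=1$, and $p(b)=p(b0)+p(b1)$ for $|b|<n$. Setting $p(b0):=p(b)$ and $p(b1):=0$ for $|b|\ge n$ makes $p$ a binary-coded distribution. By telescoping, $p_n$ has CDF $G$.

The recursive calls of Algorithm 2 maintain $f_0=G(b0^{n-|b|}-1)$ and $f_1=G(b1^{n-|b|})$. Thus $p(b0)=f_2-f_0$ and $p(b1)=f_1-f_2$. We claim that, on the same random bits, Algorithm 2 and $\mathrm{GenOpt}(p)$ make the same calls $(b,\ell)$ until $|b|=n$. Suppose both make such a call with $|b|<n$. Theorem 4.2 gives $[p(b)]_\ell=1$.

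- If one child of $b$ has probability zero, the other has probability $p(b)$. Both algorithms move to the latter without reading a bit.
- Otherwise both probabilities lie in $(0,1)$. Their digits at position 0 vanish, so the guard $\ell>0$ changes nothing. By Theorem 5.2, all remaining tests agree.

This proves the claim. By Theorem 4.3, the final $b$ is generated entropy-optimally from $p_n$. Relabeling by the bijection $\phi$ preserves optimality and gives an output with CDF $F$.

Finally, (5.1) shows that every value of $p$ is a multiple of $2^{-\delta}$. Theorem 4.2 then gives $W_\delta(b)=0$ for all $b$, so no execution requests more than $\delta$ bits. ∎

**Proof of Corollary 5.4.** Put $\nu(t):=\sum_{\ell\ge0}2^{-\ell}\operatorname{frac}(2^\ell t)$. By (A.1), $\mathbb E[C]=\sum_{|b|=n}\nu(p(b))$. The function $\nu$ is subadditive because $\operatorname{frac}$ is, and $\nu(2^{-j})=j2^{-j}$ for $j\ge0$.

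The numbers $p(b)$ are the lengths of intervals with floating-point endpoints that tile $[0,1]$. Hence $\mathbb E[C]$ is at most the sum of $\nu$ over the gaps between consecutive floats in $[0,1]$. Let $k:=2^{E-1}-2\ge0$. There are $2^m$ gaps of length $2^{-k-m}$ in $[0,2^{-k}]$. For $1\le i\le k$, there are $2^m$ gaps of length $2^{-i-m}$ in $[2^{-i},2^{1-i}]$. Therefore

$$\mathbb E[C]\le(k+m)2^{-k}+\sum_{i=1}^{k}(i+m)2^{-i}=m+2-2^{1-k}=m+2-2^{3-2^{E-1}}. \qquad ∎$$
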